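# Stable extensions and equilibrium models: one system of equations read in two ways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fandinno and Fariñas del Cerro translated evidence-based argumentation frameworks into Nelson's logic N4. They showed that, if every attack and every support has a finite source, the stable extensions of a framework correspond one-to-one to the equilibrium models of its translation. We give a short, self-contained proof of this theorem. It uses three equations whose unknowns are an extension and a model. Eliminating the extension leaves a characterization of equilibrium models, and eliminating the model leaves the definition of a stable extension. Support is understood inductively, the set of arguments may be infinite, and supports may form cycles.

## 1 Introduction

Argumentation frameworks (AFs) have been compared with logic programs under the stable model semantics (Gelfond and Lifschitz 1988) ever since Dung (1995) defined them. Later frameworks let a set of arguments attack jointly (SETAFs; Nielsen and Parsons 2007). Evidence-based frameworks also require accepted arguments to be supported (EBAFs; Oren and Norman 2008; Polberg and Oren 2014; Cayrol et al. 2018).

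On the logical side, Pearce (1997) identified stable models with the *equilibrium models* of Nelson's (1949) constructive logic, and Odintsov and Pearce (2005) treated the paraconsistent case. Fandinno and Fariñas del Cerro (2018; 2023) joined the two lines of work by reading arguments as atoms, and attacks and supports as connectives of N4. Their main result (2023, Theorem 4) concerns *finitary* EBAFs, those in which every attack and support has a finite source. It gives an explicit bijection between the stable extensions of such a framework and the equilibrium models of its translation. Their Theorems 2 and 3, on AFs and finitary SETAFs, are special cases.

In this paper, we prove that theorem in full from two observations about finitary frameworks:

> **SUP** *The supported arguments form the least set closed under the available supports.*
>
> **EQ** *Once the atoms refuted at the upper world are fixed, the translation only asks for closure under supports and attacks.*

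A substitution then gives both directions of the correspondence, and its bijectivity, at once. The original proof goes through thirteen lemmas and three results imported from other papers. Ours uses two short propositions, both proved from the definitions.

The techniques are classical. **EQ** is the idea of the Gelfond–Lifschitz reduct in Pearce's here-and-there form, combined with the least model property of definite programs (van Emden and Kowalski 1976). For **SUP** we use derivation trees, a standard tool for inductive definitions (Aczel 1977). The evidential sequences of Polberg and Oren (2014) are an earlier non-recursive description of support in the same spirit. Our contribution is the short route that these ideas give to the theorem.

Frameworks with supports have been related to logic in other ways. Alfano et al. (2020) and Nouioua and Boutouhami (2023) translate other kinds of support into logic programs, and Tang (2026) encodes finite evidential frameworks in many-valued logics. These works concern different translations. For the theorem considered here, we know of no earlier proof other than the original one.

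## 2 Background

We follow the definitions of Fandinno and Fariñas del Cerro (2023), keeping only what the theorem needs.

### 2.1 Nelson's Logic and Equilibrium Models

An *explicit literal* is an atom $a$ or its strong negation ${\sim}a$. For a set $X$ of explicit literals, let $X^+$ be the set of atoms in $X$, and let $X^-=\{a\mid{\sim}a\in X\}$. These two sets may overlap.

An *HT-interpretation* is a pair $\mathcal I=\langle H,T\rangle$ of sets of explicit literals with $H\subseteq T$. It has two worlds $h\le t$, to which we attach the sets $X_h=H$ and $X_t=T$. Verification $\models^+$ and falsification $\models^-$ at a world $w$ are defined as follows.

| Formula | Verified at $w$ | Falsified at $w$ |
|---|---|---|
| $a$ | iff $a\in X_w^+$ | iff $a\in X_w^-$ |
| $\bot$ | never | always |
| ${\sim}\varphi$ | iff $w\models^-\varphi$ | iff $w\models^+\varphi$ |
| $\varphi\wedge\psi$ | iff $w\models^+\varphi$ and $w\models^+\psi$ | iff $w\models^-\varphi$ or $w\models^-\psi$ |
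| $\varphi\to\psi$ | iff every $w'\ge w$ that verifies $\varphi$ verifies $\psi$ | iff $w\models^+\varphi$ and $w\models^-\psi$ |

We write $\neg\varphi$ for $\varphi\to\bot$. The empty conjunction is ${\sim}\bot$.

**Definition 1 (Equilibrium model).** An HT-interpretation $\langle H,T\rangle$ is a *model* of a theory if both worlds verify all its formulas. It is *total* if $H=T$. An *equilibrium model* is a total model $\langle T,T\rangle$ such that no $\langle H,T\rangle$ with $H\subsetneq T$ is a model.

### 2.2 Evidence-Based Argumentation Frameworks

An EBAF is a tuple $\mathbf{EF}=\langle\mathbf A,\mathbf R_a,\mathbf R_s,\mathbf P\rangle$. Here $\mathbf A$ is an arbitrary set of arguments, $\mathbf R_a,\mathbf R_s\subseteq2^{\mathbf A}\times\mathbf A$ are the attacks and the supports, and $\mathbf P\subseteq\mathbf A$ is the set of *prima-facie* arguments. The framework is *finitary* if the source $B$ of each $(B,a)\in\mathbf R_a\cup\mathbf R_s$ is finite.

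**Definition 2 (Defeat and support).** The set of arguments *defeated* by $E\subseteq\mathbf A$ is
$$\mathit{Def}(E)=\{a\mid(B,a)\in\mathbf R_a\text{ for some }B\subseteq E\}.$$
The sets $\mathit{Sup}(U)$ of arguments *supported* by $U\subseteq\mathbf A$ are defined inductively: $a\in\mathit{Sup}(U)$ iff
$$a\in\mathbf P,\quad\text{or}\quad(B,a)\in\mathbf R_s\text{ for some }B\subseteq(U\setminus\{a\})\cap\mathit{Sup}(U\setminus\{a\}).\tag{1}$$

As usual, "inductively" means that we take the least solution of this recursion. For finite $\mathbf A$ there is no other, because $|U\setminus\{a\}|$ decreases at each recursive call. Section 5 comments on the infinite case.

**Definition 3 (Stable extension).** An argument is *supportable* with respect to $E$ if it belongs to $\mathit{Sup}(\mathbf A\setminus\mathit{Def}(E))$. It is *unacceptable* if it is defeated or not supportable. The set $E$ is a *stable extension* if it is the complement of the set of unacceptable arguments, that is, if
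$$E=\mathit{Sup}(\mathbf A\setminus\mathit{Def}(E))\setminus\mathit{Def}(E).\tag{2}$$

### 2.3 The Translation

Arguments serve as the atoms of the language. (Any further atoms can be counted as isolated arguments outside $\mathbf P$, which changes neither the stable extensions nor the theory below.) The connectives for support and attack are
$$\varphi\Rightarrow\psi\ :=\ (\neg{\sim}\varphi\wedge\varphi)\to\psi,\qquad\qquad\varphi\leadsto\psi\ :=\ \varphi\Rightarrow{\sim}\psi.$$

**Definition 4 (Translation).** The theory of a finitary framework $\mathbf{EF}$ is
$$\mathcal C(\mathbf{EF})=\mathbf P\ \cup\ \Big\{\bigwedge B\Rightarrow a\ \Big|\ (B,a)\in\mathbf R_s\Big\}\ \cup\ \Big\{\bigwedge B\leadsto a\ \Big|\ (B,a)\in\mathbf R_a\Big\}.$$
For an HT-interpretation $\mathcal I$, let $E_{\mathcal I}$ be the set of arguments $a$ such that both worlds verify $\neg{\sim}a\wedge a$.

**Example 1.** We borrow the Tweety framework of Fandinno and Fariñas del Cerro. Its arguments $p$, $b$ and $f$ say that Tweety is a penguin, is a bird, and flies. Only $p$ is prima-facie. The supports are $(\{p\},b)$ and $(\{b\},f)$, and the only attack is $(\{p\},f)$. Its theory is $\{p,\ p\Rightarrow b,\ b\Rightarrow f,\ p\leadsto f\}$.

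## 3 Support and Equilibrium as Least Closed Sets

We now make **SUP** and **EQ** precise. Complete proofs of all results are collected in the appendix.

**Definition 5 (Closed set).** Let $U\subseteq\mathbf A$. A set $S\subseteq\mathbf A$ is *$U$-closed* if $\mathbf P\subseteq S$, and $a\in S$ whenever $(B,a)\in\mathbf R_s$ and $B\subseteq U\cap S$.

**Proposition 1.** *In a finitary framework, every $U\subseteq\mathbf A$ satisfies:*

*i) $\mathit{Sup}(U)$ is the least $U$-closed set;*

*ii) $\mathit{Sup}(U\cap\mathit{Sup}(U))=\mathit{Sup}(U)$.*

Part i) says that deleting $a$ in (1) has no effect: a derivation of $a$ that uses $a$ contains a smaller derivation of $a$. Part ii) says that unsupported members of $U$ are of no use in supporting anything.

Now fix the upper world $T$ and let $U=\mathbf A\setminus T^-$. The subformula $\neg{\sim}\bigwedge B$ of a translated attack or support then just says that $B\subseteq U$. The theory therefore asks that the verified atoms form a $U$-closed set, and that whatever they defeat from within $U$ be falsified. Minimizing gives the following.

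**Proposition 2.** *Let $\mathbf{EF}$ be finitary and let $\mathcal I=\langle T,T\rangle$. Then $E_{\mathcal I}=T^+\setminus T^-$, and $\mathcal I$ is an equilibrium model of $\mathcal C(\mathbf{EF})$ iff*
$$T^+=\mathit{Sup}(\mathbf A\setminus T^-)\qquad\text{and}\qquad T^-=\mathit{Def}(T^+\setminus T^-).\tag{3}$$

## 4 Stable Extensions in Equilibrium Logic

### 4.1 Dung's Frameworks and Set Attacks

A SETAF is an EBAF with $\mathbf P=\mathbf A$ and $\mathbf R_s=\varnothing$. An AF is a SETAF whose attacks have singleton sources, so every AF is finitary in the present sense. In both cases $\mathit{Sup}$ is constantly $\mathbf A$, and (2) is the familiar condition $E=\mathbf A\setminus\mathit{Def}(E)$. The following is a special case of Theorem 2 below.

**Theorem 1** (Fandinno and Fariñas del Cerro 2023, Theorems 2 and 3). *For an AF or a finitary SETAF, $\mathcal I\mapsto E_{\mathcal I}$ is a bijection from the equilibrium models of its theory onto its stable extensions. The inverse sends $E$ to the total interpretation with $T^+=\mathbf A$ and $T^-=\mathit{Def}(E)$.*

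### 4.2 Frameworks with Evidence-Based Support

**Theorem 2** (Fandinno and Fariñas del Cerro 2023, Theorem 4). *Let $\mathbf{EF}$ be a finitary EBAF.*

*i) If $\mathcal I$ is an equilibrium model of $\mathcal C(\mathbf{EF})$, then $E_{\mathcal I}$ is stable.*

*ii) If $E$ is stable, then the total interpretation with $T^+=\mathit{Sup}(E)$ and $T^-=\mathit{Def}(E)$ is an equilibrium model of $\mathcal C(\mathbf{EF})$.*

*These two maps are mutually inverse bijections between equilibrium models and stable extensions.*

The proof considers the following system in the unknowns $T$ and $E$:
$$T^+=\mathit{Sup}(\mathbf A\setminus T^-),\qquad T^-=\mathit{Def}(E),\qquad E=T^+\setminus T^-.\tag{4}$$
Eliminating $E$ gives (3), and eliminating $T$ gives (2).

**Example 2 (Ex. 1 continued).** Only $f$ is attacked, so the second equation of (4) gives $T^-\subseteq\{f\}$. The first then gives $T^+=\{p,b,f\}$, and the third gives $p\in E$. Hence $T^-=\{f\}$ and $E=\{p,b\}$. This one computation finds both the unique stable extension and the unique equilibrium model, for which $T=\{p,b,f,{\sim}f\}$.

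## 5 Discussion

The original proof compares a model $\mathcal I$ with the arguments defeated, supported and supportable with respect to $E_{\mathcal I}$. It does so first for arbitrary models and then for minimal ones, and afterwards treats the two directions and injectivity separately. Much of this work arises because $E_{\mathcal I}$ can change when the lower world shrinks. We work instead with $\mathbf A\setminus T^-$, which stays fixed during minimization, so the least solution can be written down directly.

No prior theory of stable extensions is needed. In fact, every solution of (4) satisfies
$$E\cap\mathit{Def}(E)=\varnothing\qquad\text{and}\qquad E\subseteq T^+=\mathit{Sup}(E)=\mathit{Sup}(\mathbf A\setminus\mathit{Def}(E)).$$
So stable extensions of finitary frameworks are conflict-free and self-supporting, and an equilibrium model verifies exactly the supportable arguments. The original proof uses these facts as ingredients, whereas here they are consequences.

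For infinite frameworks, the inductive reading of (1) expresses the requirement of Fandinno and Fariñas del Cerro that chains of support be rooted. The theorem would be false for an arbitrary solution of the recursion. Take arguments $a_0,a_1,\dots$ with supports $(\{a_{n+1}\},a_n)$, no attacks and $\mathbf P=\varnothing$. The assignment $U\mapsto\{a_n\mid a_m\in U\text{ for all }m>n\}$ solves the recursion and would make $\mathbf A$ stable. Yet the only equilibrium model is $\langle\varnothing,\varnothing\rangle$.

## 6 Conclusion and future work

For finitary EBAFs, stable extensions and equilibrium models are the two projections of the solution set of (4). The proof handles finite and infinite sets of arguments alike. Fandinno and Fariñas del Cerro suggest that partial equilibrium logic may capture the complete and preferred semantics. We have not treated these semantics, and a three-valued version of (4) would be a natural starting point.

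## Appendix: Proofs of results

**Proof of Proposition 1.** A *$U$-tree for $a$* is a finite rooted tree, labelled with arguments, such that:

- the root has label $a$, and every other node has its label in $U$;
- if a node has label $c$ and $B$ is the set of labels of its children, then $c\in\mathbf P$ or $(B,c)\in\mathbf R_s$.

The subtree at any node of a $U$-tree is again a $U$-tree. We claim that *$a\in\mathit{Sup}(U)$ iff there is a $U$-tree for $a$.*

From left to right, use induction on (1). If $a\in\mathbf P$, take a single node. Otherwise, place trees for the finitely many members of $B$ under a new root labelled $a$.

From right to left, use induction on the number of nodes, for all $U$ and $a$ at once. If $a$ also labels a node other than the root, apply the induction hypothesis to the subtree at that node. Otherwise the tree is a $(U\setminus\{a\})$-tree. The labels of the root's children then lie in $U\setminus\{a\}$ and, by the induction hypothesis, in $\mathit{Sup}(U\setminus\{a\})$. So (1) holds, and the claim follows.

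For i), the arguments that have a $U$-tree form a $U$-closed set, again by taking a single node or joining trees under a new root. Conversely, any $U$-closed set contains every label of every $U$-tree, by induction from the leaves to the root.

For ii), the label of each non-root node of a $U$-tree lies in $U$ and itself has a $U$-tree. Hence the $U$-trees are exactly the $(U\cap\mathit{Sup}(U))$-trees. ∎

**Proof of Proposition 2.** Fix $T$ and put $U=\mathbf A\setminus T^-$. Consider any HT-interpretation $\langle H,T\rangle$, world $w$ and finite $B\subseteq\mathbf A$. The formula $\neg{\sim}\bigwedge B$ is verified at $w$ iff $B\cap X_{w'}^-=\varnothing$ for all $w'\ge w$. Since $t\ge w$ and $H^-\subseteq T^-$, this means $B\subseteq U$. Therefore
$$w\models^+\Big(\neg{\sim}\bigwedge B\Big)\wedge\bigwedge B\qquad\text{iff}\qquad B\subseteq U\cap X_w^+.\tag{5}$$
Taking $H=T$ and $B=\{a\}$ gives $E_{\mathcal I}=U\cap T^+=T^+\setminus T^-$.

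An implication is verified at both worlds iff each world that verifies its antecedent verifies its consequent. By (5), $\langle H,T\rangle$ is thus a model of $\mathcal C(\mathbf{EF})$ iff both $X=H$ and $X=T$ satisfy
$$X^+\text{ is }U\text{-closed}\qquad\text{and}\qquad\mathit{Def}(U\cap X^+)\subseteq X^-.\tag{6}$$
By Proposition 1 i) and the monotonicity of $\mathit{Def}$, condition (6) has a least solution $M$, namely
$$M^+=\mathit{Sup}(U),\qquad M^-=\mathit{Def}(U\cap M^+).$$
Now $\langle T,T\rangle$ is an equilibrium model iff $T$ satisfies (6) and no proper subset of $T$ does. This holds iff $T=M$, which is (3). ∎

**Proof of Theorem 2.** Substitute the third equation of (4) into the second. By Proposition 2, a pair $(T,E)$ solves (4) iff

> $\mathcal I=\langle T,T\rangle$ is an equilibrium model and $E=E_{\mathcal I}$.

Alternatively, substitute the second equation into the first, and both into the third. By (2), the pair $(T,E)$ solves (4) iff

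> $E$ is stable, $T^-=\mathit{Def}(E)$ and $T^+=\mathit{Sup}(\mathbf A\setminus\mathit{Def}(E))$.

So $\mathcal I\mapsto E_{\mathcal I}$ is a bijection from the equilibrium models onto the stable extensions, and the second description gives its inverse.

Finally, in any solution of (4), the set $U=\mathbf A\setminus T^-$ satisfies $E=U\cap\mathit{Sup}(U)$. Proposition 1 ii) gives $T^+=\mathit{Sup}(U)=\mathit{Sup}(E)$, so the inverse is the map stated in the theorem. ∎

**Proof of Theorem 1.** Apply Theorem 2 with $\mathbf P=\mathbf A$ and $\mathbf R_s=\varnothing$, for which $\mathit{Sup}(E)=\mathbf A$. ∎
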